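# Online Convex Dictionary Learning Without Labels: Convergence and the Optimal Memory–Sample Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

Online convex dictionary learning represents each cluster of a data stream by a convex combination of a few stored samples from that cluster. The known convergence guarantees for this problem assume that every sample is classified correctly. We remove this assumption and determine what it costs to do so. First, we give an algorithm that reads unlabeled data in $\mathbb R^m$ and stores a fixed number of samples. Almost surely, its classification rule is eventually error-free, its approximation-error converges, and its whole sequence of dictionaries approaches stationarity at rate $t^{-1/(m+2)}$, up to logarithms. A slower variant converges to a single global minimizer. Second, suppose that the clusters are at distance $\gamma$ and that about $N$ samples may be stored. We show that for fixed dimension and accuracy, $\gamma^{-1}+\gamma^{-(m+1)}N^{-m}$ samples are necessary and sufficient, up to logarithmic factors.

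## 1 Introduction

A dictionary is easier to interpret when its elements are averages of actual data points, as in convex matrix factorization (Ding, Li & Jordan, 2010). It is easier to compute when the data are processed as a stream (Mairal et al., 2010). The streaming theory now covers dependent data and provides convergence rates (Lyu, Needell & Balzano, 2020; Lyu, 2022; Alacaoglu & Lyu, 2022), but these results require the constraint set to be known in advance.

Agarwal, Peng & Milenkovic (2019a) combined the two requirements. Their data come from $k$ unknown, disjoint, convex and equally likely clusters, and each dictionary element must lie in its own cluster. Their main theorem states that the objective converges almost surely and that a subsequence of the dictionaries converges to a stationary point. It assumes strongly convex surrogates, a smooth objective, and *error-free classification* of the samples. The later version (Agarwal et al., 2019b) states convergence of the full sequence when the elements may lie anywhere in the convex hull of the data. For the cluster-restricted problem it still assumes error-free classification, and for this reason calls the method semi-heuristic.

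The assumption does not follow from the model. Their rule assigns a sample to the largest coordinate of its sparse code. If one dictionary element is half of another, the lasso never uses the shorter one, however well the clusters are separated.

We show that the assumption can be dropped if the algorithm is changed. Our algorithm needs no labels, equal cluster weights or strong convexity, and it has a last-iterate rate. If the clusters are at distance at least $\gamma$, then with a buffer of $N$ samples it finds a feasible $\varepsilon$-stationary dictionary after

$$\tilde O\big(\gamma^{-(m+1)}N^{-m}+\gamma^{-1}\varepsilon^{-(m-1)}+\varepsilon^{-(m+2)}\big)\tag{1}$$

samples. We also prove that $\tilde\Omega(\gamma^{-1}+\gamma^{-(m+1)}N^{-m})$ samples are needed merely to find a feasible dictionary. For fixed $\varepsilon$, Eq. (1) is therefore optimal in $\gamma$ and $N$ jointly. We do not claim that the exponent of $\varepsilon$ is optimal, and our constants grow quickly with $m$.

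Clusters have been located through low-density regions without memory limits by Ben-David et al. (2008) and Chaudhuri et al. (2014). Our algorithm uses three classical ideas: hitting a family of test sets with random points (Haussler & Welzl, 1987), optimizing through approximate membership queries (Grötschel, Lovász & Schrijver, 1988), and non-convex Frank–Wolfe descent (Lacoste-Julien, 2016).

The lower bound builds on the method of Raz (2017) and Garg, Raz & Tal (2018), which combines a spectral estimate with truncation of the learner's posterior. That weakly informative samples strengthen such bounds was shown for noisy parities by Garg et al. (2021). Recent tradeoffs treat planted structures and hidden directions in high dimension (Garg et al., 2026; arXiv:2612.42591). To obtain exact exponents for our problem, we truncate at levels that vary with time on a dyadic schedule.

The model and the algorithm are described in Sections 2 and 3. Convergence is proved in Section 4, and the lower bound in Section 5.

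## 2 Notation and Problem Formulation

We write $[l]=\{1,\dots,l\}$, $D[i]$ for the $i$th column of $D$, and $B(y,r)$ for a closed Euclidean ball. Matrices carry the Frobenius norm and inner product. Throughout, $m,k\ge2$.

The samples are independent copies of $X\sim P$. The support of $P$ is the union of $k$ disjoint convex compact clusters $\mathcal C^{(1)},\dots,\mathcal C^{(k)}\subset\mathbb R^m$, scaled to lie in $B(0,1)$. The smallest distance between two clusters is $\gamma^\star>0$. For $\lambda>0$ and $\mu\ge0$, the approximation-error is

$$g(D)=\mathbb E\Big[\min_{\alpha\in\mathbb R^k}\tfrac12\|X-D\alpha\|^2+\lambda\|\alpha\|_1+\tfrac\mu2\|\alpha\|^2\Big].$$

The feasible set $\mathcal D$ consists of the $m\times k$ matrices whose columns lie in $k$ different clusters. It has $k!$ convex components, which differ only in the order of the columns.

Let $\alpha=\alpha(X,D)$ be the minimizer of least norm, and set

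$$G(D)=\mathbb E[(D\alpha-X)\alpha^T],\qquad A=\max\{1,1/(2\lambda)\}.$$

Comparison with the zero code gives $0\le g\le\frac12$, $\|X-D\alpha\|\le1$ and $\|\alpha\|\le A$. Using the codes of $D$ at another matrix $D'$ gives

$$g(D')\le g(D)+\langle G(D),D'-D\rangle+\tfrac{A^2}2\|D'-D\|^2.\tag{2}$$

Applying Eq. (2) along a finely divided segment shows that $g$ is $A$-Lipschitz. Eq. (2) also shows that $G=\nabla g$ wherever $g$ is differentiable. For $D\in\mathcal D$ we define

$$\operatorname{Gap}(D)=\max_{D'}\ \langle G(D),D-D'\rangle,$$

where $D'$ ranges over the component of $\mathcal D$ containing $D$. For differentiable $g$, the stationary points are exactly the zeros of $\operatorname{Gap}$.

An *$(N,b)$-learner* reads the samples once. Between samples it retains at most $N$ of them exactly, together with $b$ further bits. Its update may be any measurable function of its memory, the new sample, the time and a random seed. Its output is a function of its final memory and the seed.

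## 3 Online Convex Dictionary Learning Without Labels

The algorithm first learns a classification rule and then runs a descent method on the samples that this rule labels. Its inputs are a buffer size $N\ge1$ and five numbers in $(0,1]$: an accuracy $\varepsilon$, a failure probability $\delta$, and lower bounds $\gamma,\kappa,\rho$ on the separation, density and inradius of the clusters. We remove the need to know these five numbers at the end of the section. Set

$$\rho_0=\rho/8,\qquad \xi=\varepsilon/(80Amk),\qquad e_0=\xi\rho_0/4.$$

A resolution $\eta\le\rho_0^2/4$ and a probability $\delta_0$ are fixed in the proof of Lemma 4.

The basic subroutine checks whether a ball $B(y,r)$, with $\|y\|\le1$ and $r\le1$, lies inside one cluster. It does so by looking for thin empty sets. Let

$$s=\frac{\rho r}{64m^2k},\qquad w=\frac{\min\{\gamma,s\}}{4m}.$$

For $l\in[m]$, let $x'$ denote $x$ with coordinate $l$ deleted. A *plate* is a set

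$$\{x:\ \|x'-c\|_\infty\le s,\ \ |x[l]-h-\langle u,x'-c\rangle|\le w\},$$

where $c\in s\mathbb Z^{m-1}$, $h\in w\mathbb Z$ and $u\in\frac ws\mathbb Z^{m-1}\cap[-2,2]^{m-1}$. Every plate has volume $v_0=2^ms^{m-1}w$.

Let $M\geq 1$ be the largest integer with $1+2m^2M\ln M\le N$. Split the values of $h$, and those of each coordinate of $u$, into runs of $M$ consecutive values, the last run possibly shorter. A *block* consists of the plates inside $B(y,r)$ that share $l$, $c$ and all $m$ runs. The plates of a block overlap heavily, so a few stored samples can meet all of them.

**Algorithm 1** Test$(y,r)$

1. Let $Q$ be the number of plates inside $B(y,r)$. Perform Steps 2–4 for each block.
2. Empty the buffer. Call a plate of the block *alive* if it contains no buffered sample.
3. Read $\lceil2(\kappa v_0)^{-1}\ln(Q/\delta_0)\rceil$ samples. While alive plates remain, buffer each sample that lies in at least a fraction $1/(2mM)$ of them.
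4. If a plate is still alive, return *fail*.
5. After the last block, return *pass*.

Repeated tests measure how far a cluster extends from a point $a$ in a unit direction $d$.

**Algorithm 2** March$(a,d)$

1. Set $\tau=0$ and $r=1$.
2. While $r\ge\eta$: if Test$(a+\tau d,r)$ passes, add $r/4$ to $\tau$; otherwise halve $r$.
3. Return $\tau$.

These distances allow us to estimate the support functions $H_i(v)=\max_{x\in\mathcal C^{(i)}}\langle v,x\rangle$. The proof of Lemma 4 explains how this implements Steps 2 and 3 below.

**Algorithm 3** Classification rule

1. Scan the points $y\in\frac\rho m\mathbb Z^m\cap B(0,1)$. Make $y$ an *anchor* if Test$(y,\rho/2)$ passes and March$(a,\frac{y-a}{\|y-a\|})<\|y-a\|$ for every earlier anchor $a$. Call the anchors $a_1,\dots,a_k$, and number the clusters accordingly.
2. For $i\ne j$, find $v_{ij}\in[-1,1]^m$ that minimizes, to within $e_0$,
$$F_{ij}(v)=\xi\langle v,a_i\rangle+(1-\xi)H_i(v)+H_j(-v).$$
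3. Compute an estimate $\hat H$ of $H_j(-v_{ij})$ with error at most $e_0/2$, and set $\theta_{ij}=-\hat H-e_0$.
4. Return the rule that gives $x$ the label $i$ if $\langle v_{ij},x\rangle\le\theta_{ij}$ for all $j\ne i$. A point may receive no label.

In the descent, each column is kept as a weighted *representative set* of at most $m+1$ samples with the same label.

**Algorithm 4** Dictionary update

1. Unless a starting dictionary is supplied, let $D[i]$ be the first sample with label $i$.
2. From fresh samples, compute $\hat G$ with $\|\hat G-G(D)\|\le\varepsilon/(16\sqrt k)$.
3. Read $\tilde O(\varepsilon^{-m})$ further samples. Let $V[i]$ minimize $\langle\hat G[i],\cdot\rangle$ among those with label $i$.
4. If $\langle\hat G,D-V\rangle\le\varepsilon/2$, return $D$.
5. Replace $D$ by $D+\zeta(V-D)$, where $\zeta=\varepsilon/(16kA^2)$. Use Carathéodory's theorem to reduce each representative set to at most $m+1$ samples without changing $D$.
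6. Round the convex weights to a common denominator of size $O(\varepsilon^{-2})$, moving $D$ by at most $\zeta\varepsilon/(8A)$. Go to Step 2.

The *online algorithm* fixes $N$ and runs Algs. 3 and 4 in epochs $p=1,2,\dots$, with

$$\varepsilon_p=2^{-p/(m+2)},\qquad\gamma_p=2^{-p/(m+1)},\qquad\delta_p=2^{-p},\qquad\kappa_p=\rho_p=1/p.$$

If the new rule gives each current representative set a single label, and these labels are distinct, then Alg. 4 starts from the current dictionary, with the labels renumbered to match. An epoch is abandoned if a step is undefined or if the sample or memory bound of Theorem 5 would be exceeded. Every epoch is padded to that sample bound. The dictionary $D_t$ and the rule at time $t$ are those of the last completed epoch.

## 4 Convergence Analysis

We now show that Alg. 3 assigns no wrong label, with high probability, and that the dictionaries $D_t$ approach stationarity almost surely. Constants in $O(\cdot)$ depend only on $m,k,\lambda$. The notation $\tilde O(\cdot)$ also hides factors polynomial in $1/\kappa$, $1/\rho$ and $L=\log(2N/(\varepsilon\gamma\delta\kappa\rho))$.

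**Assumptions**

**(A.1) The clusters are full-dimensional and have density bounded below.** Each cluster contains a ball of radius $\rho$, and $P(E)\ge\kappa\operatorname{vol}(E)$ for every Borel subset $E$ of a cluster.

**(A.2) The clusters are separated.** We have $\gamma^\star\ge\gamma$.

The bounded-skewness assumption of Agarwal et al. (2019a) implies (A.1) for some $\kappa,\rho>0$, by Lebesgue's differentiation theorem. Disjoint compact clusters always satisfy (A.2) for some $\gamma>0$. Thus neither assumption restricts their model.

### 4.1 Main Results

Lemma 1 shows that a ball which passes the test is never misleading, and Lemma 2 shows that a ball inside a cluster is likely to pass. Proposition 3 is an elementary fact about inexact search, which Lemma 4 uses to analyze the classification rule. Theorems 5 and 6 then give the finite-sample and almost sure guarantees.

**Lemma 1.** *Under (A.1) and (A.2), if Test$(y,r)$ passes, then $B(y,r/4)$ is contained in one cluster.*

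*Proof.* Since the test passes, every plate inside $B(y,r)$ meets the support. Every ball of radius $r/8$ contains a plate: take $u=0$ and the grid values $c,h$ nearest to its center. In particular, $B(y,r/2)$ meets some cluster $\mathcal C^{(i)}$.

For $j\ne i$, choose an affine function $q_j$ with unit gradient such that $q_j\le-\gamma/2$ on $\mathcal C^{(i)}$ and $q_j\ge\gamma/2$ on $\mathcal C^{(j)}$. Then $q=\max_{j\ne i}q_j$ is convex and $1$-Lipschitz, and $\{|q|<\gamma/2\}$ misses the support. We claim that $q<0$ on $B(y,r/2)$. Otherwise $q(z)=0$ for some $z$ in this ball, and we construct an empty plate as follows.

Let $B(a,\rho)\subset\mathcal C^{(i)}$ and $\theta=r/16$. By convexity, $q\le0$ on $B(z+\theta(a-z),\theta\rho)$, and $q\ge0$ on the reflection of this ball through $z$. Hence, for every $v\perp a-z$ with $\|v\|\le\theta\rho$, the segment with endpoints $z+v\pm\theta(a-z)$ contains a zero of $q$. These segments form a cylinder $Z$. Since $\|a-z\|\le5/2$, we have $Z\subset B(z,r/4)$.

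The zeros of $q$ in $Z$ form the union of the $k-1$ convex sets $Z\cap\{q_j=0,\ q\le0\}$. Their projections along $a-z$ cover an $(m-1)$-dimensional ball of radius $\theta\rho$, so one projection has at least $1/k$ of its volume. The volume of a convex body is at most its inradius times its surface area, and surface area is monotone under inclusion. This projection therefore contains a ball of radius $\theta\rho/(mk)=4ms$. Projection does not increase distances, so $Z\cap\{q=0\}$ contains a flat $(m-1)$-dimensional disc of radius $4ms$. Call its center $z_0$.

Choose $l$ to be the coordinate of largest absolute value in the normal of the disc. Its hyperplane is then a graph over $x'$ with slopes in $[-1,1]$. Round $z_0'$ to $c$, the slopes to $u$, and the height of the hyperplane over $c$ to $h$. The part of the hyperplane over $\{\|x'-c\|_\infty\le s\}$ is within $3ms$ of $z_0$, so it lies in the disc. Each point of the resulting plate is therefore within

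$$w+\frac w2+(m-1)\frac w2\le mw=\frac{\min\{\gamma,s\}}4$$

of the disc. The plate thus lies in $B(y,r)\cap\{|q|<\gamma/2\}$. This contradiction proves the claim.

It follows that $B(y,r/2)$ meets no cluster other than $\mathcal C^{(i)}$. Suppose that some $x\in B(y,r/4)$ is not in $\mathcal C^{(i)}$. Then a closed halfspace with $x$ on its boundary misses $\mathcal C^{(i)}$. Its intersection with $B(y,r/2)$ contains a ball of radius $r/8$, and hence a plate that misses the support. This is again a contradiction. $\square$

**Lemma 2.** *Test$(y,r)$ buffers at most $N$ samples. Up to factors logarithmic in $1/r$ and $1/\delta_0$, it reads*

$$\tilde O\big(r^{-m}+\gamma^{-1}r^{-(m-1)}+\gamma^{-(m+1)}N^{-m}\big)$$

*samples. Under (A.1), if $B(y,r)$ lies in a cluster, the test passes with probability at least $1-\delta_0$.*

*Proof.* A block has at most $M^m$ plates, and each buffered sample multiplies the number of alive plates by at most $1-1/(2mM)$. So at most $1+2m^2M\ln M\le N$ samples are buffered.

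Since $r/s=O(1/\rho)$, there are $\tilde O\big((1+s/(Mw))^m\big)$ blocks. Up to the stated logarithms, the number of samples read is therefore

$$\tilde O\big(s^{-(m-1)}w^{-1}+sM^{-m}w^{-(m+1)}\big).$$

The sample bound follows from the definitions of $s$ and $w$ and from $M=\Omega(N/\log 2N)$.

Now let $B(y,r)$ lie in a cluster. Over any point of their common base, the center heights of two plates in a block differ by at most $m(M-1)w$. The union of the block thus has volume at most $mMv_0$. Let $\phi(x)$ be the fraction of the currently alive plates that contain $x$. Then $\int\phi=v_0$, and the set $\{\phi<1/(2mM)\}$ contributes at most $v_0/2$ to this integral. By (A.1), the next sample removes an expected fraction at least $\kappa v_0/2$ of the alive plates. After $n$ samples per block, the expected total number of surviving plates is at most $Qe^{-n\kappa v_0/2}\le\delta_0$. $\square$

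**Proposition 3.** *Let $f$ be convex and $\Lambda$-Lipschitz on a cube in $\mathbb R^d$ of side at most $4$. Suppose that $f$ can be evaluated with error at most $e$, and let $n=\lceil\log_{3/2}(2+4\Lambda/e)\rceil$. Nested ternary search uses $(2n+1)^d$ evaluations and $O(d)$ registers. It returns a point $x$ and a number $\hat f$ such that both $f(x)$ and $\hat f$ are within $(2n+2)^de$ of $\min f$.*

*Proof.* Let $d=1$. Evaluate $f$ at the two trisection points, and discard the outer third next to the point with the larger estimate. By convexity, every discarded value is at least the value at that trisection point minus $2e$. So each round raises the minimum over the interval by at most $2e$. After $n$ rounds, $f$ varies by at most $e$ on the remaining interval. Return any of its points together with an evaluation there. The point is $(2n+1)e$-optimal, and the evaluation adds an error of at most $e$.

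For $d>1$, apply this procedure to the minimum of $f$ over the last $d-1$ coordinates. This function of the first coordinate is convex and $\Lambda$-Lipschitz, and it is evaluated recursively with error $(2n+2)^{d-1}e$. The final recursive call supplies the remaining coordinates. $\square$

**Lemma 4.** *Assume (A.1) and (A.2). With probability at least $1-\delta/2$, Alg. 3 reads*

$$\tilde O\big(\varepsilon^{-m}+\gamma^{-1}\varepsilon^{-(m-1)}+\gamma^{-(m+1)}N^{-m}\big)$$

*samples, and the following hold for all $i\in[k]$:*

*1.) $B(a_i,\rho_0)\subset\mathcal C^{(i)}$;*

*2.) every point of the support with label $i$ lies in $\mathcal C^{(i)}$;*

*3.) every point of $\mathcal K^{(i)}=a_i+(1-\xi)(\mathcal C^{(i)}-a_i)$ has label $i$;*

*4.) if $\varepsilon\le\gamma^\star$, every point of $\mathcal C^{(i)}$ has label $i$.*

*Proof.* We first argue as if every tested ball that lies in a cluster passes, and bound the probability of this event at the end.

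*Marching.* Let $B(a,\rho_0)$ lie in a cluster $\mathcal C$, and let $R\le2$ be the largest number with $a+Rd\in\mathcal C$. By Lemma 1, the point $a+\tau d$ stays in $\mathcal C$ throughout Alg. 2. By convexity, $B(a+\tau d,\rho_0(1-\tau/R))\subset\mathcal C$. A failure at radius $r$ therefore implies $R-\tau\le2r/\rho_0$, so at most $16/\rho_0$ passes follow at radius $r/2$. There are at most $8$ passes at radius $1$. Hence Alg. 2 makes $O(\rho^{-1}\log(1/\eta))$ tests and returns

$$R-4\eta/\rho_0\le\tau\le R.\tag{3}$$

*Anchors.* Each cluster contains $B(y,\rho/2)$ for some grid point $y$, and this point passes its test. By Lemma 1, every passing point $y$ has $B(y,\rho_0)$ inside a cluster. Since $4\eta/\rho_0\le\rho_0$, Eq. (3) shows that the march from an anchor reaches $y$ exactly when the two lie in the same cluster. So each cluster receives exactly one anchor, which proves Part 1.

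*Support functions.* The gauge $f_i(x)=\inf\{t>0:a_i+x/t\in\mathcal C^{(i)}\}$ is convex and $\rho_0^{-1}$-Lipschitz, and $f_i(0)=0$. For $x\ne0$ we have $f_i(x)=\|x\|/R$, where $R$ corresponds to the direction $x/\|x\|$. By Eq. (3), the value $\|x\|/\max\{\tau,\rho_0\}$ estimates $f_i(x)$ with error $O(\eta/\rho^3)$ on $[-2,2]^m$. For $v\in[-1,1]^m$,

$$H_i(v)=\langle v,a_i\rangle+\max_{x\in[-2,2]^m}\big[\langle v,x\rangle-2\sqrt m\,(f_i(x)-1)_+\big].\tag{4}$$

Indeed, $h=H_i(v)-\langle v,a_i\rangle$ lies in $[0,2\sqrt m]$ and $\langle v,x\rangle\le hf_i(x)$. The bracket is thus at most $h$, with equality at a maximizer over $\mathcal C^{(i)}-a_i$.

Apply Proposition 3 to Eq. (4) to evaluate $H_i$, and apply it again to minimize the convex Lipschitz function $F_{ij}$. Round all evaluations to multiples of $\eta$. The resulting errors are $O(\eta\rho^{-3}\log^{2m}(1/\eta))$. We can therefore choose $\eta$ with $1/\eta=\tilde O(1/\varepsilon)$ so that they are at most $e_0/2$.

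*Labels.* We have $F_{ij}(v)=\max_{x\in\mathcal K^{(i)}}\langle v,x\rangle+H_j(-v)$. Some unit vector $v$ satisfies $H_i(v)+H_j(-v)\le-\gamma^\star$, and $H_i(v)-\langle v,a_i\rangle\ge\rho_0$ by Part 1. Thus $\min F_{ij}\le-\gamma^\star-4e_0$, and $F_{ij}(v_{ij})\le-\gamma^\star-3e_0$. Consequently,

$$\langle v_{ij},x\rangle\ge\theta_{ij}+e_0/2\ \text{ on }\mathcal C^{(j)},\qquad\langle v_{ij},x\rangle\le\theta_{ij}-\gamma^\star\ \text{ on }\mathcal K^{(i)}.$$

This proves Parts 2 and 3. Each point of $\mathcal C^{(i)}$ is within $2\xi$ of $\mathcal K^{(i)}$, and $2\xi\|v_{ij}\|\le\varepsilon$. This proves Part 4.

The run just described makes at most $n_0=\tilde O(1)$ tests, all of radius at least $\eta$ and each on fresh samples. Take $\delta_0=\delta/(2n_0)$. Lemma 2 and a union bound over the first $n_0$ tests give the probability and the sample count. $\square$

In particular, Alg. 3 with $\varepsilon\le\gamma$ supplies, with high probability, the error-free classification that the earlier analyses assume.

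**Theorem 5.** *Assume (A.1) and (A.2). With probability at least $1-\delta$, Algs. 3 and 4 read at most the number of samples in Eq. (1) and return $D\in\mathcal D$ with $\operatorname{Gap}(D)\le\varepsilon$. Each column of $D$ is a convex combination of at most $m+1$ stored samples from its own cluster, and $g(D)$ is at most the value at the starting dictionary. The memory used is $N+k(m+2)$ samples and $O(L)$ bits.*

*Proof.* Condition on the event of Lemma 4. Part 2 makes every iterate feasible. By Part 3 and (A.1), Step 1 of Alg. 4 needs $\tilde O(1)$ samples, except with probability $\delta/4$.

Consider one iteration. The matrices averaged in Step 2 have norm at most $A$. By Hoeffding's inequality, $\tilde O(\varepsilon^{-2})$ samples suffice, even if the entries are rounded to multiples of a small constant times $\varepsilon$. In particular, $\|\hat G\|\le2A$.

Let $V^\star[i]$ minimize $\langle\hat G[i],\cdot\rangle$ over $\mathcal C^{(i)}$. The ball $B((1-\xi)V^\star[i]+\xi a_i,\xi\rho_0)$ lies in $\mathcal C^{(i)}$. Its image in $\mathcal K^{(i)}$ has radius at least $\xi\rho_0/2$ and lies within $5\xi$ of $V^\star[i]$. By (A.1), $\tilde O(\varepsilon^{-m})$ samples hit all $k$ of these images with high probability. In that case

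$$\langle\hat G,V-V^\star\rangle\le10A\sqrt k\,\xi\le\varepsilon/8.$$

Choose the logarithmic factors so that Steps 2 and 3 succeed in all of the first $1+64kA^2/\varepsilon^2$ iterations, except with probability $\delta/4$.

The diameter of $\mathcal D$ is at most $2\sqrt k$. Replacing $G(D)$ by $\hat G$ therefore changes each $\langle G(D),D-D'\rangle$ by at most $\varepsilon/8$. If the algorithm stops, then $\operatorname{Gap}(D)\le\varepsilon/2+\varepsilon/8+\varepsilon/8\le\varepsilon$. If it does not, then $\langle G(D),D-V\rangle\ge3\varepsilon/8$. By Eq. (2) and the Lipschitz bound, Steps 5 and 6 then decrease $g$ by at least

$$\frac{3\zeta\varepsilon}8-2kA^2\zeta^2-\frac{\zeta\varepsilon}8=\frac{\varepsilon^2}{128kA^2}.$$

Since $0\le g\le\frac12$, there are at most $64kA^2/\varepsilon^2$ such iterations. Alg. 4 thus reads $\tilde O(\varepsilon^{-(m+2)})$ samples, and adding the count in Lemma 4 gives Eq. (1).

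The stored samples are the buffer, the representative sets and the columns of $V$. The rest of the state consists of counters, grid indices, the search registers, the rule, the rounded gradient sum and the weights. These are $O(1)$ integers of $O(L)$ bits each. Alive plates are recomputed from the buffer. $\square$

**Theorem 6.** *Suppose that (A.1) holds for some unknown $\kappa,\rho>0$, and fix $N\ge1$. At time $t$ the online algorithm stores at most $N+k(2m+3)$ samples and $O(\log(2Nt))$ bits. Almost surely, for all sufficiently large $t$:*

*1.) the current rule classifies every point of the support correctly;*

*2.) $D_t\in\mathcal D$, and each column is a convex combination of at most $m+1$ stored samples from its own cluster;*

*3.) $g(D_{t+1})\le g(D_t)$, so that $g(D_t)$ converges;*

*4.) $\operatorname{Gap}(D_t)\le t^{-1/(m+2)}(\log t)^{O(1)}$.*

*If $g$ is continuously differentiable on $\mathcal D$, then almost surely every limit point of $\{D_t\}$ is stationary.*

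*Proof.* For all large $p$, the assumptions hold with $\kappa_p,\rho_p,\gamma_p$, and $\varepsilon_p\le\gamma^\star$. Given the past, such an epoch satisfies the conclusions of Lemma 4 and Theorem 5 except with probability $2^{-p}$. By the Borel–Cantelli lemma, almost surely all but finitely many epochs succeed. This proves Parts 1 and 2. From then on, each epoch starts from the preceding dictionary, which proves Part 3.

Each term in Eq. (1) is at most $2^p$ for the parameters of epoch $p$, and the last term equals $2^p$. For fixed $N$, a late epoch therefore has length between $2^p$ and $2^pp^{O(1)}$. At a time $t$ in epoch $p+1$ we thus have $2^p\le t\le2^pp^{O(1)}$ and $\operatorname{Gap}(D_t)\le2^{-p/(m+2)}$. This gives Part 4 and the bound on the number of bits. Keeping $D_t$ while the next epoch runs takes $k(m+1)$ further samples.

Finally, if $\nabla g$ is continuous, then $\operatorname{Gap}$ is continuous on the compact set $\mathcal D$. By Part 4 it vanishes at every limit point. $\square$

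If no rate is required, the classification rule also yields a single, globally optimal limit. The argument combines random search with the classical use of a generic linear perturbation to break ties (Stegall, 1978).

**Corollary 7.** *Under the hypothesis of Theorem 6, there is an algorithm with the same memory bounds whose dictionaries converge almost surely to one global minimizer of $g$ on $\mathcal D$.*

*Proof.* Let $\Xi$ be uniform on $[0,1]^{m\times k}$. Epoch $p$ needs only the first $p$ binary digits of each entry. The map $\Xi\mapsto\min\{\langle\Xi,D\rangle:D\in\arg\min_{\mathcal D}g\}$ is concave, hence differentiable almost everywhere, and each minimizing $D$ is a supergradient. So the minimizer $D^\star$ is almost surely unique. Condition on $\Xi$.

Replace Alg. 4 in epoch $p$ by the following search. Examine $\lceil\varepsilon_p^{-mk-1}\rceil$ groups of $k$ fresh samples. Whenever a group has $k$ distinct labels, regard it as a dictionary $D$, and estimate $g(D)+\sqrt{\varepsilon_p}\langle\Xi,D\rangle$ to within $O(\varepsilon_p)$ from $\tilde O(\varepsilon_p^{-2})$ fresh samples. Return the dictionary $D^{(p)}$ with the smallest estimate.

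By (A.1) and convexity, each group is feasible and within $\varepsilon_p$ of $D^\star$ with probability at least $c\,\varepsilon_p^{mk}$, where $c>0$ does not depend on $p$. Lemma 4, Hoeffding's inequality and the Borel–Cantelli lemma now show that almost surely, for all large $p$, we have $D^{(p)}\in\mathcal D$ and

$$g(D^{(p)})+\sqrt{\varepsilon_p}\langle\Xi,D^{(p)}\rangle\le g(D^\star)+\sqrt{\varepsilon_p}\langle\Xi,D^\star\rangle+O(\varepsilon_p).$$

Since $g(D^{(p)})\ge g(D^\star)$, it follows that $g(D^{(p)})\to g(D^\star)$ and $\langle\Xi,D^{(p)}-D^\star\rangle\le O(\sqrt{\varepsilon_p})$. Every limit point therefore equals $D^\star$. $\square$

## 5 Optimality of the Tradeoff

We hide a thin gap near one corner of a cube and show that a learner with little memory cannot tell which corner it is. Proposition 8 is a general bound for finite-state learners, and Theorem 9 applies it to this construction.

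**Proposition 8.** *Let $j\sim\pi$ index distributions $P_j$ with densities $1+\varphi_j$ with respect to $P_0$. Suppose that $\varphi_j\le\beta$ and that, for all $f\in L^2(\pi)$,*

$$\mathbb E_0\Big[\Big(\int f(j)\varphi_j(X)\,d\pi(j)\Big)^2\Big]\le\sigma^2\int f^2\,d\pi.\tag{5}$$

*A deterministic machine, whose transitions may depend on time, reads $T=2^r$ independent samples. Its state $S_t$ takes at most $e^B$ values at each time. Each final state $s$ names a set $\mathcal G_s$ with $\pi(\mathcal G_s)\le\frac12$. Let $\Lambda=B+2\ln(10T)$. If $\beta\le1/(40(r+1)\Lambda)$, then*

$$\int P_j(j\in\mathcal G_{S_T})\,d\pi(j)\le0.56+1600(r+1)^3\Lambda T\sigma^2.$$

*Proof.* Let $2^{d(t)}$ be the largest power of two dividing $t$. Set

$$\Delta=\frac1{10(r+1)},\qquad\Gamma_t=1+(r+1-d(t))\Delta\le1.1.$$

On states of positive $P_0$-probability, define truncated likelihood ratios by $L_0=1$ and

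$$L_t^-(j,s)=\mathbb E_0\big[L_{t-1}(j,S_{t-1})(1+\varphi_j(X_t))\mid S_t=s\big],\qquad L_t=\min\{L_t^-,\Gamma_t\}.$$

By induction, $L_t(j,s)P_0(S_t=s)\le P_j(S_t=s)$. Since $\mathbb E_0\varphi_j=0$, the total mass missing at time $T$, averaged over $j$, is $\sum_t\epsilon_t$, where

$$\epsilon_t=\mathbb E_0\int(L_t^-(j,S_t)-\Gamma_t)_+\,d\pi(j).$$

Because $L_T\le1.1$, the success probability is at most $0.55+\sum_t\epsilon_t$.

Fix $t$, and let $n=2^{d(t)}$ and $t_0=t-n$. Either $t_0=0$ or $d(t_0)>d(t)$. In both cases $L_{t_0}\le\Gamma_t-\Delta$. For $t_0\le i\le t$, put

$$Y_i(j)=L_{t_0}(j,S_{t_0})+\sum_{i'=t_0+1}^{i}L_{i'-1}(j,S_{i'-1})\varphi_j(X_{i'}).$$

We have $L_i^-(j,S_i)\le\mathbb E_0[Y_i(j)\mid S_i]$ for $t_0<i\le t$. This follows by induction, since

$$L_{i-1}(j,S_{i-1})\le\mathbb E_0[Y_{i-1}(j)\mid S_{i-1}]=\mathbb E_0[Y_{i-1}(j)\mid S_{i-1},X_i]$$

and $S_i$ is a function of $(S_{i-1},X_i)$.

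For a state $s$, consider the deterministic set $U=\{j:L_t^-(j,s)>\Gamma_t\}$, and let $p=\pi(U)$. Put $p^\star=16n\Lambda\sigma^2/\Delta^2$. Since $L_t^--\Gamma_t\le1$, the states with $p\le p^\star$ together contribute at most $p^\star$ to $\epsilon_t$.

A state with $p>p^\star$ contributes at most $\mathbb E_0(Z-\Delta p)_+$, by the preceding bounds on $L_t^-$ and $L_{t_0}$, where

$$Z=\sum_{i=t_0+1}^t\int_UL_{i-1}(j,S_{i-1})\varphi_j(X_i)\,d\pi(j).$$

Under $P_0$ the summands are martingale differences. They are at most $2\beta p$, and by Eq. (5) their conditional variances are at most $4\sigma^2p$. Take $\theta=2\Lambda/(\Delta p)$, so that $2\beta p\theta\le1$. The inequality $e^x\le1+x+x^2$, valid for $x\le1$, gives

$$P_0(Z>\Delta p)\le\exp(-\theta\Delta p+4n\theta^2\sigma^2p)=\exp(-2\Lambda+\Lambda p^\star/p)\le e^{-\Lambda}.$$

Also $Z\le T$. Summing over states gives $\epsilon_t\le p^\star+Te^{B-\Lambda}$. The result follows from $\sum_{t\le T}2^{d(t)}\le(r+1)T$ and $T^2e^{B-\Lambda}=0.01$. $\square$

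**Theorem 9.** *For all $m,k\ge2$ there are $\kappa,\rho,c>0$ such that the following holds for $\gamma<c$ and $N+b\ge1$. Suppose that an $(N,b)$-learner reads $T$ samples and, for every $P$ satisfying (A.1) and (A.2), outputs a matrix within distance $c$ of $\mathcal D$ with probability at least $2/3$. Then*

$$T\ge c\left(\frac1\gamma+\frac{1}{\gamma^{m+1}(N+b)^m\log^{2m+2}(1/\gamma)}\right).$$

*Proof.* Below, $C$ denotes constants that depend only on $m$ and $k$. We work in a bounded region, which a final rescaling by a constant places in the unit ball.

*The distributions.* Take the cube $[0,1]^m$ and $k-2$ further unit cubes, all at mutual distance at least $1$. For each vertex $o$ of the first cube, reflect the coordinates so that $o$ is the origin and the cube is still $[0,1]^m$. Define

$$z=1/\|x\|_1,\qquad y=(x[1],\dots,x[m-1])/\|x\|_1.$$

The *zone* of $o$ is the part of the cube with $3\le z\le4$. In the coordinates $(y,z)$ it is a simplex times $[3,4]$. Let $P_0$ divide mass $\frac12$ equally among the $2^m$ zones, uniformly in $(y,z)$, and spread the other half uniformly over the rest of the cubes.

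Fix a bounded function $K$ supported on $[\frac12,\frac34]$ with integral $1$ and with vanishing moments of orders $1,\dots,m-1$. A suitable polynomial on that interval will do. Let $\nu=C_0\gamma$, with $C_0$ chosen below, and let $\chi$ be the indicator of $(-\nu,\nu)$. For $4\nu\le W\le\frac14$, put

$$\psi=\chi*K_W-\chi,\qquad K_W(\cdot)=W^{-1}K(\cdot/W).$$

Then $\int\psi=0$, and $\psi$ vanishes outside $[-W,W]$. It equals $-1$ on $(-\nu,\nu)$, and elsewhere $|\psi|\le\beta:=2\nu\|K\|_\infty/W$. Our choices of $W$ will ensure $\beta\le\frac12$.

Let $j=(o,u,h)$ be uniform over vertices $o$, slopes $u\in[-\frac18,\frac18]^{m-1}$ and offsets $h\in[\frac{27}8,\frac{29}8]$. Write $F=z-h-\langle u,y\rangle$. Set $\varphi_j=\psi(F)$ on the zone of $o$, and $\varphi_j=0$ elsewhere. Since $h+\langle u,y\rangle\in[\frac{13}4,\frac{15}4]$, integration in $z$ shows that $1+\varphi_j$ is the density of a probability distribution $P_j$ with respect to $P_0$.

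After multiplication by $\|x\|_1$, the conditions $F\ge\nu$ and $F\le-\nu$ are affine inequalities in $x$. The support of $P_j$ thus consists of two convex pieces of the first cube, together with the other $k-2$ cubes. The part of the cube with $|F|\le\nu$ lies in the zone, where $\|\nabla F\|\le C$. A large enough $C_0$ therefore gives (A.2). One piece contains the points of the cube with $\|x\|_1\le\frac14$, and the other those with $\|x\|_1\ge\frac13$. As $1+\varphi_j\ge\frac12$ on the support, (A.1) holds with constant $\kappa$ and $\rho$.

A feasible dictionary has exactly two columns in the first cube, and one of them is in the corner $\{\|x\|_1\le\frac13\}$ at $o$. The corners are at mutual distance at least $\frac13$. For small $c$, we can therefore convert any output into a list of at most two vertices that contains $o$ whenever the learner succeeds. Such a list covers at most half of the hypotheses, since $2^m\ge4$.

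*The first term.* Take $W=\frac14$. The total variation distance between $P_j$ and $P_0$ is at most $C\int|\psi|\le C\gamma$. Hence $\frac23\le\frac12+CT\gamma$, and $T\ge1/(6C\gamma)$.

*The spectral bound.* Fix $o$, extend $f(u,h)$ by zero, and define

$$\Phi(y,z)=\int f(u,h)\,\psi(z-h-\langle u,y\rangle)\,du\,dh.$$

As in the Fourier slice theorem for the Radon transform, the Fourier transform of $\Phi$ in $z$ is $\hat\psi(\omega)\hat f(\omega y,\omega)$. Plancherel's theorem and the substitution $y\mapsto\omega y$ give

$$\int_{\mathbb R^m}\Phi^2\le C\sup_{\omega\ne0}\frac{|\hat\psi(\omega)|^2}{|\omega|^{m-1}}\int f^2.$$

We have $\hat\psi(\omega)=\hat\chi(\omega)(\hat K(W\omega)-1)$. The vanishing moments imply $|\hat\psi(\omega)|\le C\gamma\min\{1,|W\omega|^m\}$. Summing over the disjoint zones, we obtain Eq. (5) with

$$\sigma^2=C\gamma^2W^{m-1}.\tag{6}$$

*Reduction to finitely many states.* We may assume $T\le\gamma^{-(m+1)}$, since otherwise the second term of the bound is immediate. Pad $T$ to a power of two, $T=2^r$. Partition space into cubical cells of side $\iota$. Replace each $X_t$ by the lowest corner of its cell plus $\iota U_t$, where the $U_t$ are independent and uniform on $[0,1]^m$.

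The Lebesgue density of $P_j$ is at most $C$. It is $(C/\gamma)$-Lipschitz on each region of an arrangement of at most $C$ hyperplanes. The replacement therefore changes the law of one sample by at most $C\iota/\gamma$ in total variation. For $\iota=\gamma/(100CT)$, the learner still succeeds with probability at least $0.65$.

By averaging, we can fix the seed and all the $U_t$ so that the success probability, averaged over $j$, remains at least $0.65$. A stored sample is now determined by its time index and its cell. We obtain a deterministic machine that reads the original $X_t$ and has at most $2^b(1+CT\iota^{-m})^N$ states. In Proposition 8 we thus have

$$r+1\le C\log(1/\gamma),\qquad\Lambda\le C(N+b)\log(1/\gamma).$$

*The second term.* Take $W=C_1\gamma(N+b)\log^2(1/\gamma)$, with $C_1$ so large that $W\ge4\nu$ and $\beta\le1/(40(r+1)\Lambda)$. If $W>\frac14$, the second term of the theorem is $O(1/\gamma)$, and the first term already covers it. Otherwise Proposition 8 and Eq. (6) give

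$$0.09\le CT\gamma^2W^{m-1}(N+b)\log^4(1/\gamma)\le CT\gamma^{m+1}(N+b)^m\log^{2m+2}(1/\gamma).$$

This completes the proof. $\square$

The clusters in this construction have unequal weights, all bounded below by a constant, which (A.1) permits. Theorems 5 and 9 therefore concern the same class of distributions. Fix $m,k,\lambda$, sufficiently small $\kappa,\rho$, and any accuracy $\varepsilon$. With $O(N)$ stored samples and logarithmically many further bits, the number of unlabeled samples needed to learn a feasible $\varepsilon$-stationary dictionary is

$$\tilde\Theta\big(\gamma^{-1}+\gamma^{-(m+1)}N^{-m}\big).$$
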